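# Characterizing the Transfer Learning Algorithms Whose Generalization Error Is Determined by Symmetrized KL Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bu et al. showed that the $\alpha$-weighted and two-stage Gibbs algorithms have generalization error proportional to a conditional symmetrized KL information. We determine all algorithms with this property. On any standard Borel hypothesis space, a randomized ERM whose generalization error is a nonzero function of this information, for all bounded losses and i.i.d. targets, must freeze one feature of the hypothesis, possibly trivial, and run a Gibbs algorithm on the rest. Beyond randomized ERM, the source data can enter in exactly three ways: through a prior, through linear constraints, and through a symmetric zero-sum game. On finite hypothesis spaces, and for outputs with a common support, no other analytic $f$-information admits such a characterization. We also find the rules for tuning the source weight that preserve the identity, and show that a parity condition decides whether the two original algorithms can be interpolated without losing it.

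## I. Introduction

A transfer learning algorithm must decide how a source sample should influence the fit to a small target sample. Two standard choices are to minimize a weighted sum of the two empirical risks, and to freeze a representation learned on the source. Bu, Aminian, Toni, Rodrigues and Wornell [1] studied Gibbs versions of both, and proved identities of the form

$$\overline{\mathrm{gen}}=\frac{I_{\mathrm{SKL}}(W;D_t\mid D_s)}{\beta},\tag{1}$$

where $\beta$ is the inverse temperature applied to the target risk.

For the $\alpha$-weighted algorithm, (1) is the supervised identity of [2] with a prior built from the source. The two-stage algorithm is different. Its normalizer depends on both the frozen representation and the target sample, so its output is not a Gibbs posterior on the whole hypothesis space. Thus (1) is not peculiar to Gibbs posteriors, which raises the question: *which other ways of using the source preserve it?*

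We answer this question, assuming only that the generalization error is *some* function of the information. Our contributions are:

- We classify all such algorithms. The function must be linear, and the algorithm is specified by a prior, linear constraints and a skew-symmetric operator (Theorem 1).
- We prove that, among randomized empirical risk minimization (ERM) algorithms, weighting and freezing are the only possibilities. No smoothness or density assumption is needed (Theorem 2).
- On finite hypothesis spaces, we show that symmetrized KL information cannot be replaced by another analytic $f$-information (Theorem 3).
- We show that a source weight tuned symmetrically on the target sample preserves (1) exactly when the weight or the source training risk is held constant (Theorem 4).
- On finite hypothesis spaces, we identify the space of all full-support solutions of (1). It has two connected components (Theorem 5).

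## II. Problem Formulation

The hypothesis space $\mathcal W$ is standard Borel. The source sample $D_s$ is independent of the target sample $D_t\in\mathcal Z^m$, and $m\ge1$ is fixed. We condition on $D_s=d_s$ throughout. Nothing is lost: the source law may be a point mass, and an identity with the same $\beta$ for every $d_s$ can be averaged to give (1).

For a loss $\ell$ and a target sample $d=(z_1,\dots,z_m)$, write

$$L_d(w)=\frac1m\sum_{j=1}^m\ell(w,z_j),\qquad P_d=P_{W|D_s=d_s,D_t=d},\qquad \langle\mu,h\rangle=\int h\,d\mu .$$

We assume that every $L_{d'}$ is integrable under every $P_d$. With $D_t'$ an independent copy of $D_t$, the expected generalization error is

$$\overline{\mathrm{gen}}=\mathbb E\langle P_{D_t},L_{D_t'}-L_{D_t}\rangle .$$

### A. Two Transfer Learning Algorithms

Let $\pi$ be a distribution on $\mathcal W$ and $\phi:\mathcal W\to\mathcal W_\phi$ a measurable map into a standard Borel space. Both may depend on $d_s$.

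**Two-stage Gibbs algorithm:** Draw the feature $\phi(W)$ from its law under $\pi$, freeze it, and run the Gibbs algorithm with the conditional prior. That is,

$$\frac{dP_d}{d\pi}=\frac{e^{-\beta L_d}}{\mathbb E_\pi[e^{-\beta L_d}\mid\phi]}.\tag{2}$$

In [1], $w=(w_\phi,w_c)$, $\phi(w)=w_\phi$, and $\pi$ is a product. Equation (2) also lets the second-stage prior depend on the frozen feature.

**$\alpha$-weighted Gibbs algorithm:** Let $R$ be the source empirical risk and $\pi_0$ a prior. The output is proportional to $\pi_0e^{-\gamma(\alpha L_d+(1-\alpha)R)}$. This is (2) with $\phi$ constant, $\beta=\gamma\alpha$ and $\pi\propto\pi_0e^{-\gamma(1-\alpha)R}$.

### B. Risk-based Algorithms and Randomized ERM

Both algorithms accept any bounded target loss and see the target sample only through $L_d$. Accordingly, a **risk-based algorithm** is a map $L\mapsto P_L$ from bounded measurable functions on $\mathcal W$ to distributions. We regard it as an algorithm whose alphabet consists of all such functions, with $\ell(w,z)=z(w)$ and $P_d=P_{L_d}$.

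A risk-based algorithm is a **randomized ERM** if $P_L$ is the law of

$$W_L=\arg\min_w\{L(w)+\xi(w)\},$$

where $\xi:\mathcal W\to\mathbb R\cup\{+\infty\}$ is a random penalty whose law may depend on $d_s$ but not on $L$. Ties are broken by an ordering that does not depend on $L$. We require only that $W_L$ is almost surely defined, is measurable, and has $\xi(W_L)<\infty$.

### C. Information Measures

Let $D_{\mathrm{SKL}}(P\|Q)=D(P\|Q)+D(Q\|P)$. The symmetrized KL information

$$I_{\mathrm{SKL}}=D_{\mathrm{SKL}}(P_{W,D_t}\|P_W\otimes P_{D_t})$$

is the sum of the mutual and lautum informations. For an $f$-divergence $D_f$, put $I_f=\mathbb E\,D_f(P_{D_t}\|P_W)$.

**Definition 1.** An algorithm is **SKL-determined** if its generalization error is not identically zero and there is a function $\Phi$ such that $I_{\mathrm{SKL}}<\infty$ and $\overline{\mathrm{gen}}=\Phi(I_{\mathrm{SKL}})$ for every finitely supported law of $D_t$. For $\beta\ne0$, it is **$\beta$-exact** if $I_{\mathrm{SKL}}=\beta\,\overline{\mathrm{gen}}$ for every such law.

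No regularity is imposed on $\Phi$. As in [1], the target points may be dependent unless we say otherwise.

## III. Related Work

**Exact characterizations:** Wang, Lei and Fienberg [3] related the generalization error of Gibbs mechanisms to on-average KL privacy. Aminian et al. [2] proved the symmetrized KL identity, which was extended to transfer learning [1], meta learning [4] and $\sigma$-finite priors [5]. Perlaza and Zou [6] give exact expressions for arbitrary algorithms, with additional divergences to an auxiliary Gibbs measure. These works derive a formula from an algorithm. We know of no converse, even for supervised learning. The pairwise formula for $I_{\mathrm{SKL}}$ that we use appears in [7, Proposition 1]; see also [6].

**Axioms for Gibbs distributions:** Gibbs posteriors have been characterized by coherent updating [8], and Gumbel noise by Luce's choice axiom [9]. Those conditions do not concern generalization, and ours admits a larger class.

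**Tools from other fields:** Equation (6) below is the equality case of Bregman firm nonexpansiveness [10]. Passing from such an equality to a skew relation, and then to an orthogonal matrix, is standard for monotone operators and linear Dirac structures [11], [12]. The resulting algorithms combine information projections [13] with logit equilibria [14]. The proof of Theorem 2 uses cyclic monotonicity [15] and the Poisson representation of Gibbs sampling [16]. Its fourth step is a nonlinear analogue of the characterization of conditional expectations in [17].

## IV. Algorithms with an Exact Characterization

### A. Classification of All Algorithms

For a linear space $M$ of finite signed measures, let $M^\perp$ be the set of functions that are integrable against every $\mu\in M$, with integral zero.

**Definition 2.** An **equilibrium Gibbs algorithm** at inverse temperature $\beta$ is specified by the following objects, all chosen from the source sample alone:

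- a $\sigma$-finite prior $\pi$;
- a distribution $P_\circ$ and a linear space $M$ of finite signed measures of total mass zero;
- a linear map $\Omega$ from $M$ to real functions integrable against all members of $M$, with $\langle\mu,\Omega\mu\rangle=0$.

For every $d$, its output satisfies

$$P_d-P_\circ\in M,\qquad \frac{dP_d}{d\pi}=\exp\big(-\beta L_d+\Omega(P_d-P_\circ)+h_d\big)\quad\text{for some }h_d\in M^\perp.\tag{3}$$

The space $M$ contains the directions in which the target data may move the output. The function $h_d$ collects the normalizer and the Lagrange multipliers. There is at most one solution of (3) (Appendix A). One exists whenever $\mathcal W$ is finite and $\pi,P_\circ$ have full support (Appendix E).

**Theorem 1** (Proved in Appendix A). *Suppose that $P_d$ is not constant in $d$. The following are equivalent:*

1. *The algorithm is SKL-determined.*
2. *It is $\beta$-exact for some $\beta\neq0$.*
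3. *It is an equilibrium Gibbs algorithm at some $\beta\ne0$.*

*The value of $\beta$ is the same in 2 and 3. For a risk-based algorithm, it suffices that condition 1 hold for i.i.d. target samples.*

**Remark 1** (The skew term). For finite $\mathcal W$, we can replace $\Omega$ by $\Pi\Omega\Pi$, where $\Pi$ is the orthogonal projection onto $M$. So $\Omega$ may be taken to be a skew-symmetric matrix. Without constraints, and after absorbing $\Omega P_\circ$ into the prior, (3) becomes

$$P_d(w)\propto\pi(w)\exp\Big(-\beta L_d(w)+\sum_{w'}\Omega(w,w')P_d(w')\Big).$$

This is the logit equilibrium of the symmetric zero-sum game with payoff $\Omega(w,w')-\beta L_d(w)+\beta L_d(w')$. A source that supplies pairwise preferences between hypotheses, even cyclic ones, can therefore be used without changing (1).

**Table I.** Four equilibrium Gibbs algorithms, for bounded losses.

| Algorithm | Held fixed as $d$ varies | $h_d$ | $\Omega$ |
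|---|---|---|---|
| $\alpha$-weighted | total mass | constant | $0$ |
| Two-stage | law of $\phi(W)$ | function of $\phi$ | $0$ |
| Fixed source risk | $\langle P_d,R\rangle$ | affine function of $R$ | $0$ |
| Game | total mass | constant | skew |

**Remark 2** (I.i.d. samples). The last assertion of Theorem 1 needs some restriction on the algorithm. For $m\geq2$, running Gibbs on $z_1$ alone at inverse temperature $\beta/m$ satisfies (1) for i.i.d. targets. Unless it is constant, this algorithm does not satisfy (3), whose solution depends only on $L_d$.

### B. Classification of Randomized ERM

The algorithms of [1] were introduced as randomized forms of ERM. Our main result shows that, in the form (2), they exhaust the possibilities.

**Theorem 2** (Proved in Appendix B). *A nonconstant randomized ERM is SKL-determined over i.i.d. target samples if and only if it has the form (2) for some $\beta>0$, distribution $\pi$ and measurable feature $\phi$.*

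The feature is recovered from the algorithm: up to null sets, it generates the events whose probabilities no target sample can change. The proof derives both the existence of bounded likelihood ratios and the fact that these events form a $\sigma$-algebra.

### C. Other Information Measures

**Theorem 3** (Proved in Appendix C). *Let $\mathcal W$ be finite. Let $f$ be convex and real analytic on $(0,\infty)$, not affine, with $f(1)=0$. Consider a risk-based algorithm whose outputs have a common support and whose generalization error is not identically zero. If $\overline{\mathrm{gen}}=\Phi(I_f)$ for all finitely supported i.i.d. target laws, then*

$$f(x)=c\,(x-1)\log x+c'(x-1)\quad\text{for some }c>0,\ c'\in\mathbb R.$$

*In particular, $I_f=c\,I_{\mathrm{SKL}}$.*

Thus no such algorithm has its generalization error determined by the mutual, lautum, $\chi^2$, Hellinger or Jensen–Shannon information.

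### D. Example: Mean Estimation

Let $\ell(w,z)=\|w-z\|^2$ on $\mathbb R^q$, with i.i.d. target points of covariance $\sigma_t^2I$, and let $\beta>0$. Take $P_\circ=\pi=\mathcal N(\theta_0,\sigma_0^2I)$, with parameters chosen from the source. For a skew-symmetric matrix $A$, set

$$(\Omega\mu)(w)=w^\top A\int w'\,\mu(dw')$$

on measures of zero mass and finite first moment. Completing the square shows that (3) is solved by $P_d=\mathcal N(\theta_d,s^2I)$, where

$$s^{-2}=\sigma_0^{-2}+2\beta,\qquad \theta_d=\theta_0+2\beta s^2(I-s^2A)^{-1}(\bar z-\theta_0).$$

Here $\overline{\mathrm{gen}}=2\operatorname{tr}\operatorname{Cov}(\theta_{D_t},\bar Z)$ and $I_{\mathrm{SKL}}=s^{-2}\operatorname{tr}\operatorname{Cov}(\theta_{D_t})$. If $A$ has eigenvalues $\mathrm ia_1,\dots,\mathrm ia_q$, then the trace and the squared Frobenius norm of $(I-s^2A)^{-1}$ both equal

$$q_A=\sum_{j=1}^q\frac1{1+s^4a_j^2}.$$

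Hence

$$\overline{\mathrm{gen}}=\frac{I_{\mathrm{SKL}}}\beta=\frac{2q_A\,\sigma_0^2\sigma_t^2}{m(\sigma_0^2+\frac1{2\beta})}.$$

This is the two-stage formula of [1], with a fractional number $q_A$ of trained parameters. Scaling up a matrix $A$ that is invertible on $q_\phi$ coordinates and zero elsewhere freezes those coordinates in the limit. Such a matrix exists exactly when $q_\phi$ is even.

## V. Tuning and Interpolating the Two Algorithms

### A. Data-dependent Weights

In practice the weight is chosen after seeing the target sample. Let the loss be bounded, fix $\beta>0$, and consider

$$P_d(dw)\propto\pi_0(dw)\,e^{-\beta L_d(w)-\lambda(d)R(w)},\qquad\lambda(d)\ge0.\tag{4}$$

This is the $\alpha$-weighted algorithm with $\gamma=\beta+\lambda(d)$ and $\alpha=\beta/\gamma$. Let $\rho(d)=\langle P_d,R\rangle$ be its source training risk. The next result holds for each fixed loss. It does not require $\lambda$ to be risk-based, so it covers leave-one-out cross-validation.

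**Theorem 4** (Proved in Appendix D). *For every finitely supported target law, algorithm (4) satisfies*

$$\beta\,\overline{\mathrm{gen}}=I_{\mathrm{SKL}}+\operatorname{Cov}\big(\lambda(D_t),\rho(D_t)\big).$$

*If $\lambda$ is invariant under permutations of the sample, then $I_{\mathrm{SKL}}=\beta\,\overline{\mathrm{gen}}$ for all finitely supported i.i.d. laws if and only if $\lambda$ is constant or $\rho$ is constant.*

For $\tau>\operatorname{ess\,inf}_{\pi_0}R$, the **budget rule** takes the smallest $\lambda(d)\ge0$ for which $\rho(d)\le\tau$. It limits forgetting of the source on every target sample.

**Corollary 1** (Proved in Appendix D). *Let the target points be i.i.d., and let the loss be bounded and $\sigma$-sub-Gaussian under the target law for each $w$. For $\beta>0$, every equilibrium Gibbs algorithm, and algorithm (4) with the budget rule, satisfies*

$$0\le\overline{\mathrm{gen}}\le\frac{2\sigma^2\beta}{m}.$$

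This is the distribution-free bound of [1] with $C_\alpha=0$, so tuning by the budget rule costs nothing in that bound.

### B. Interpolation

Can one pass continuously from weighting to freezing while keeping (1)? Let $|\mathcal W|=N\ge2$ and fix $\beta>0$. Let $\mathcal E$ be the set of $\beta$-exact risk-based algorithms with full-support outputs, with the topology of pointwise convergence. The number of constraints of such an algorithm is

$$k=N-1-\dim\operatorname{span}\{P_L-P_{L'}\}.$$

**Theorem 5** (Proved in Appendix E). *The space $\mathcal E$ is homeomorphic to $\Delta^\circ\times O(N-1)$, where $\Delta^\circ$ is the open probability simplex. It has two path components, distinguished by the parity of $k$. In particular, an $\alpha$-weighted algorithm and a two-stage algorithm in $\mathcal E$ can be joined within $\mathcal E$ if and only if the frozen feature takes an odd number of values.*

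Thus $\mathcal E$ has dimension $N(N-1)/2$, while its randomized ERM members form finitely many families of dimension $N-1$.

## VI. Conclusion

The identity of [1] singles out weighting and freezing among randomized ERM algorithms. Among all algorithms, it allows general linear constraints and a skew interaction, and nothing else. Two extensions remain open: Theorem 3 on infinite hypothesis spaces, and a classification from i.i.d. laws alone of general permutation-invariant algorithms that are not risk-based.

## Appendix A. Classification of All Algorithms

### A. Preliminaries

For two target samples define

$$J(d,d')=D_{\mathrm{SKL}}(P_d\|P_{d'}),\qquad g(d,d')=\langle P_d-P_{d'},L_{d'}-L_d\rangle .$$

Then

$$I_{\mathrm{SKL}}=\tfrac12\mathbb E J(D_t,D_t'),\qquad\overline{\mathrm{gen}}=\tfrac12\mathbb E\,g(D_t,D_t').\tag{5}$$

The second equality follows by symmetrizing the definition. For the first, take $Q=P_{D_t'}$ in the identity

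$$\mathbb E\,D(P_{D_t}\|Q)=I(W;D_t)+D(P_W\|Q),$$

average over $D_t'$, and symmetrize. Both equalities hold for any target law with $\mathbb E\langle P_{D_t},|L_{D_t}|+|L_{D_t'}|\rangle<\infty$.

**Lemma 1.** *An SKL-determined algorithm satisfies, for some $\beta\ne0$,*

$$J(d,d')=\beta\,g(d,d')\quad\text{for all }d,d'.\tag{6}$$

*For risk-based algorithms, i.i.d. laws suffice for this conclusion.*

*Proof.* If $P_d=P_{d'}$, then $J=g=0$. Otherwise, give $D_t$ the law $(1-\varepsilon)\delta_d+\varepsilon\delta_{d'}$.

In the risk-based case, instead draw the points i.i.d. from $(1-\varepsilon)\delta_x+\varepsilon\delta_y$, where

$$x=L_d,\qquad y=L_d+m(L_{d'}-L_d).$$

A sample containing no $y$ has empirical risk $L_d$. A sample containing exactly one $y$ has empirical risk $L_{d'}$.

All values of $J$ occurring in (5) are finite, since $I_{\mathrm{SKL}}$ is. So both quantities in (5) are polynomials in $\varepsilon$, and

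$$I_{\mathrm{SKL}}=\kappa\varepsilon J(d,d')+O(\varepsilon^2),\qquad\overline{\mathrm{gen}}=\kappa\varepsilon\,g(d,d')+O(\varepsilon^2),$$

with $\kappa=1$ in the first construction and $\kappa=m$ in the second. As $\varepsilon\downarrow0$, the information passes through all small positive values. Therefore

$$\lim_{t\downarrow0}\frac{\Phi(t)}t=\frac{g(d,d')}{J(d,d')}.$$

The left side does not depend on the pair. It is nonzero, because otherwise $g\equiv0$ and the generalization error would always vanish. Call it $1/\beta$. ∎

By (5) and two-point laws, (6) is equivalent to $\beta$-exactness. It also extends the identity to every law satisfying the integrability condition above.

### B. Proof of Theorem 1

Lemma 1 gives $1\Rightarrow2$, including the i.i.d. assertion. For $2\Rightarrow1$, a nonconstant algorithm has $I_{\mathrm{SKL}}>0$ under some two-point law.

**$3\Rightarrow2$.** By (3),

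$$\log\frac{dP_d}{dP_{d'}}=\beta(L_{d'}-L_d)+\Omega(P_d-P_{d'})+h_d-h_{d'}.$$

Integrate against $P_d-P_{d'}\in M$. The terms involving $\Omega$ and $h$ vanish, which gives (6). Applied to two solutions with the same $L_d$, this calculation gives zero divergence, proving uniqueness in (3).

**$2\Rightarrow3$.** By (6), all divergences between outputs are finite, so the outputs are mutually absolutely continuous. Fix $d_0$ and put $P_\circ=P_{d_0}$ and $\pi=e^{\beta L_{d_0}}P_\circ$. Choose finite versions of the log densities, and define

$$\mu_d=P_d-P_\circ,\qquad r_d=\log\frac{dP_d}{dP_\circ}+\beta(L_d-L_{d_0})=\log\frac{dP_d}{d\pi}+\beta L_d .$$

Each $r_d$ is integrable under each $P_{d'}$. Indeed,

$$\log\frac{dP_d}{dP_\circ}=\log\frac{dP_{d'}}{dP_\circ}-\log\frac{dP_{d'}}{dP_d},$$

and a finite KL divergence has an absolutely integrable log likelihood ratio.

Equation (6) says that $\langle\mu_d-\mu_{d'},r_d-r_{d'}\rangle=0$. Taking $d'=d_0$ gives $\langle\mu_d,r_d\rangle=0$. Expanding then shows that, on the linear span $\Lambda$ of the pairs $(\mu_d,r_d)$,

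$$\langle\mu,r'\rangle+\langle\mu',r\rangle=0\qquad\text{for all }(\mu,r),(\mu',r')\in\Lambda.\tag{7}$$

Let $M=\operatorname{span}\{\mu_d\}$. Choose an algebraic basis of $M$ among the $\mu_d$, send each basis element to a corresponding $r_d$, and extend linearly to obtain $\Omega$. Then $(\mu,\Omega\mu)\in\Lambda$, so (7) gives $\langle\mu,\Omega\mu\rangle=0$.

Finally, $h_d=r_d-\Omega\mu_d$ satisfies $(0,h_d)\in\Lambda$. Hence $h_d\in M^\perp$ by (7), which proves (3). ∎

## Appendix B. Classification of Randomized ERM

### A. Necessity in Theorem 2

Every randomized ERM has the following properties.

**(E1)** $P_{L+c}=P_L$ for constants $c$.

**(E2)** If $L'\ge L$ everywhere and $L'=L$ on $A$, then $P_{L'}(A)\ge P_L(A)$. Indeed, with the same penalty, $W_L\in A$ implies $W_{L'}=W_L$.

**(E3)** For every cycle $L_0,\dots,L_n=L_0$,

$$\sum_{i<n}\langle P_{L_{i+1}}-P_{L_i},L_i\rangle\ge0 .$$

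To see this, sum the inequalities $(L_i+\xi)(W_{L_i})\le(L_i+\xi)(W_{L_{i+1}})$. The penalties cancel before expectations are taken.

Lemma 1 gives (6). Cycles of length two give $g\ge0$, so $\beta>0$. After rescaling the losses we may assume $\beta=1$.

**Step 1: likelihood ratios are bounded.** Fix $L$, a measurable set $A$ and $t>0$. Put $a=P_L(A)$ and $b=P_{L+t1_A}(A)$. If $a>b$, then (6) and data processing give

$$t(a-b)=D_{\mathrm{SKL}}(P_L\|P_{L+t1_A})\ge(a-b)\log\frac{a(1-b)}{b(1-a)}\ge(a-b)\log\frac ab .$$

So $b\ge e^{-t}a$ in all cases.

Now suppose $L\le L'\le L+t$, and set $L''=L+(L'-L)1_A$. Applying (E2) first on $A$ and then on $A^c$ gives

$$P_{L'}(A)\ge P_{L''}(A)\ge P_{L+t1_A}(A)\ge e^{-t}P_L(A).$$

By (E1) and symmetry, any two bounded risks satisfy

$$\Big|\log\frac{dP_{L'}}{dP_L}\Big|\le\sup(L'-L)-\inf(L'-L)\quad\text{almost everywhere}.$$

Let $\pi=P_0$ be the output at the zero risk. Write

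$$p_L=\frac{dP_L}{d\pi},\qquad\mu_L=P_L-\pi,\qquad r_L=\log p_L+L,$$

with $\log p_L$ chosen bounded. As in Appendix A, these pairs span a space $\Lambda$ satisfying (7). Put $M=\operatorname{span}\{\mu_L\}$.

**Step 2: the pairs $(\mu_L,r_L)$ form a convex set, up to $\pi$-null sets.** Let $(\mu,r)$ be a finite convex combination of them. The density $p$ of $P=\pi+\mu$ is bounded above and away from zero. Hence $L=r-\log p$ is a bounded risk.

The difference $(\mu_L-\mu,r_L-r)$ belongs to $\Lambda$, and $r_L-r=\log(p_L/p)$. Thus (7) gives $D_{\mathrm{SKL}}(P_L\|P)=0$. It follows that $\mu_L=\mu$ and $r_L=r$ almost everywhere.

**Step 3: the skew term vanishes.** Consider a cycle, and index its outputs, densities and functions $r$ by $i$. Substituting $L_i=r_i-\log p_i$ in (E3) gives

$$\sum_i\langle P_{i+1}-P_i,r_i\rangle\ge\sum_i\langle P_{i+1}-P_i,\log p_i\rangle=-\sum_iD(P_{i+1}\|P_i),\tag{8}$$

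since the terms $D(P_i\|\pi)$ telescope.

Take the triangle with vertices $(0,0)$, $(\mu_L,r_L)$ and $(\mu_{L'},r_{L'})$, in that order. Divide each side into $n$ equal pieces. By Step 2, the division points come from a cycle of risks.

By (7), a side from $(\mu,r)$ to $(\mu',r')$ contributes exactly $\langle\mu'-\mu,r\rangle$ to the left side of (8). The three sides therefore sum to $\langle\mu_{L'},r_L\rangle$.

On the right side, all densities are uniformly bounded below, and consecutive ones differ uniformly by $O(1/n)$. Each divergence is at most the corresponding $\chi^2$ divergence, which is $O(n^{-2})$. Letting $n\to\infty$ gives $\langle\mu_{L'},r_L\rangle\ge0$. Exchanging $L$ and $L'$ and using (7), we obtain

$$r_L\in M^\perp\quad\text{for every }L.\tag{9}$$

**Step 4: the constraints come from a $\sigma$-algebra.** Let $H$ be the linear space of bounded measurable functions in $M^\perp$. Fix $h\in H$ and $c\in\mathbb R$. Put $B=\{h>c\}$ and $L=1_B$.

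Property (E2), applied to $0\le1_B$, shows that $\mu_L$ is a nonnegative measure on $B^c$. Applied to $1_B\le1$ together with (E1), it shows that $\mu_L$ is nonpositive on $B$. Thus both terms in

$$0=\int_B(h-c)\,d\mu_L+\int_{B^c}(h-c)\,d\mu_L$$

are nonpositive. Since $h-c>0$ on $B$, the measure $\mu_L$ vanishes on $B$. Its total mass is zero, so it vanishes on $B^c$ too. Hence $r_L=1_B$ almost everywhere, and (9) gives $1_B\in H$.

Let $\mathcal G=\{B:1_B\in H\}$. It contains $\mathcal W$ and is closed under complements and increasing unions. It is closed under intersections because $B\cap C=\{1_B+1_C>3/2\}$. So $\mathcal G$ is a $\sigma$-algebra, and every member of $H$ is $\mathcal G$-measurable.

**Step 5: identification.** By definition, $P_L=\pi$ on $\mathcal G$. Also $r_L$ is $\mathcal G$-measurable by (9). Therefore

$$1=\mathbb E_\pi[p_L\mid\mathcal G]=e^{r_L}\,\mathbb E_\pi[e^{-L}\mid\mathcal G].$$

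Since $L^1(\pi)$ is separable, $\mathcal G$ is generated up to null sets by countably many sets $B_j$. Taking $\phi=(1_{B_j})_j$ gives (2). ∎

### B. Sufficiency in Theorem 2

Algorithm (2) satisfies (3) with $P_\circ=\pi$, $\Omega=0$, and $M$ the space of measures with zero $\phi$-marginal. So it is $\beta$-exact. If it is nonconstant, the expansion in Lemma 1 gives nonzero generalization error for some i.i.d. law.

Every algorithm (2) is also a randomized ERM, by the construction of [16]. Draw $Y$ from the law of $\phi$ under $\pi$, and then draw $W_1,W_2,\dots$ i.i.d. from $\pi(\cdot\mid\phi=Y)$. Let $T_i$ be the arrival times of an independent unit-rate Poisson process, and set

$$\xi(w)=\beta^{-1}\min\{\log T_i:W_i=w\},\qquad\min\emptyset=+\infty .$$

Given $Y$, the points $(T_ie^{\beta L(W_i)},W_i)$ form a Poisson process with intensity $dt\,e^{-\beta L(w)}\pi(dw\mid Y)$. The mark of its first point is $W_L$, and has conditional law proportional to $e^{-\beta L}\pi(\cdot\mid Y)$. This is (2). ∎

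## Appendix C. Other Information Measures

**Proof of Theorem 3.** Subtract a multiple of $x-1$ so that $f'(1)=0$. Then $f>0$ away from $1$. All sums below run over the common support.

Use the i.i.d. law of Lemma 1 for a pair $L,L'$. We have $P_W=P_L+O(\varepsilon)$, so $D_f(P_L\|P_W)=O(\varepsilon^2)$. Consequently $I_f$ is continuous in $\varepsilon$ and equals $m\varepsilon D_f(P_{L'}\|P_L)+O(\varepsilon^2)$. The argument of Lemma 1 now gives a constant $\beta\ne0$ such that

$$D_f(P_{L'}\|P_L)=\beta\langle P_L-P_{L'},L'-L\rangle\quad\text{for all }L,L'.\tag{10}$$

*The outputs contain a segment.* As $L'\to L$, the right side of (10) tends to zero. So every nonnegative summand on the left tends to zero, and $P_{L'}\to P_L$.

Let $M\ne\{0\}$ be the span of the differences of outputs, viewed as a subspace of $\mathbb R^{\mathcal W}$. If $P_L=P_{L'}$, comparing (10) for $(L,L'')$ and $(L',L'')$ gives $\langle P_L-P_{L''},L-L'\rangle=0$ for all $L''$. Thus $L-L'\perp M$.

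The map $L\mapsto P_L-P_0$ from $M$ to $M$ is therefore continuous and injective. By invariance of domain, its image is open. So there is a nonzero $\mu\in M$ such that $Q_u=P_0+u\mu$ is the output at some risk $L_u$, for all small $|u|$.

*The divergence along the segment.* With $h(u)=-\beta\langle\mu,L_u\rangle$, equation (10) becomes

$$D_f(Q_u\|Q_v)=(u-v)(h(u)-h(v)).$$

The divergence $D_{\mathrm{SKL}}$ has the same form, with $\langle\mu,\log Q_u\rangle$ in place of $h(u)$. Put

$$F(x)=f(x)-\tfrac12f''(1)(x-1)\log x .$$

Subtracting, we find a function $G$ such that

$$\sum_wQ_v(w)\,F\Big(1+\frac{(u-v)\mu(w)}{Q_v(w)}\Big)=(u-v)(G(u)-G(v)).\tag{11}$$

Since $F(x)=O(|x-1|^3)$, we get $G(u)-G(v)=O(|u-v|^2)$. Thus $G$ is constant, and both sides of (11) vanish.

Suppose $F\not\equiv0$, and let $j$ be the order of its zero at $1$. The coefficient of $(u-v)^j$ in (11) gives

$$\sum_w\frac{\mu(w)^j}{Q_v(w)^{j-1}}=0\quad\text{for all small }v.$$

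This is impossible for even $j$. For odd $j$, differentiating in $v$ gives $\sum_w\mu(w)^{j+1}/Q_v(w)^j=0$, which is also impossible. So $F\equiv0$. Finally, $f''(1)>0$ because $f$ is convex and not affine. ∎

## Appendix D. Data-dependent Weights

**Lemma 2.** *If two permutation-invariant functions $u,v:\mathcal Z^m\to\mathbb R$ are uncorrelated under every finitely supported i.i.d. law, then one of them is constant.*

*Proof.* Suppose neither is constant. Restrict to a finite alphabet $\{z_0,\dots,z_k\}$ on which this is still true. Then $u$ and $v$ are functions of the counts $X=(X_1,\dots,X_k)$ of $z_1,\dots,z_k$.

The falling-factorial monomials $(X)_a$, with multi-indices $|a|\le m$, form a triangular basis for such functions. So $u$ and $v$ are polynomials in $X$, of degrees $i,j\in\{1,\dots,m\}$. Let $u^*$ and $v^*$ be their nonzero top homogeneous parts.

If $z_1,\dots,z_k$ have probabilities $\theta=(\theta_1,\dots,\theta_k)$, then $\mathbb E(X)_a=(m)_{|a|}\theta^a$ for every multi-index $a$. Here $(m)_n=m(m-1)\cdots(m-n+1)$, which is zero for $n>m$. Consequently the part of degree $i+j$ of the polynomial $\operatorname{Cov}_\theta(u,v)$ is

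$$\big[(m)_{i+j}-(m)_i(m)_j\big]\,u^*(\theta)v^*(\theta).$$

The bracket equals $(m)_i[(m-i)_j-(m)_j]<0$. So the covariance cannot vanish on the whole simplex. ∎

**Proof of Theorem 4.** Integrating the log likelihood ratio from (4) against $P_d-P_{d'}$ gives

$$J(d,d')=\beta g(d,d')-(\lambda(d)-\lambda(d'))(\rho(d)-\rho(d')).\tag{12}$$

The stated identity follows from (5). If $\lambda$ is permutation invariant, then so is $\rho$, and Lemma 2 proves the second assertion. ∎

**Proof of Corollary 1.** The source risk in (4) is continuous in $\lambda$ and tends to $\operatorname{ess\,inf}_{\pi_0}R$ as $\lambda\to\infty$. So the budget rule is well defined, and $\lambda(d)>0$ implies $\rho(d)=\tau$. If $\lambda(d)>\lambda(d')$, it follows that $\rho(d)\ge\rho(d')$. Hence (12) gives $J\le\beta g$. Equilibrium Gibbs algorithms satisfy this with equality.

In both cases, (5) yields

$$0\le I(W;D_t)\le I_{\mathrm{SKL}}\le\beta\,\overline{\mathrm{gen}}.$$

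Under the stated assumptions, [18, Theorem 1] gives $\overline{\mathrm{gen}}^{\,2}\le2\sigma^2I(W;D_t)/m$. Combining the two, as in [1], proves the bound. ∎

## Appendix E. Interpolation

### A. Existence of Equilibria

Let $\mathcal W$ be finite, and let $\pi$ and $P_\circ$ have full support. Let $C$ be the compact convex set of distributions in $P_\circ+M$. For $Q\in C$, let $T(Q)$ minimize

$$D(P\|\pi)+\langle P,\beta L-\Omega(Q-P_\circ)\rangle$$

over $P\in C$. By strict convexity, the minimizer is unique and continuous in $Q$. It has full support, because at a distribution with a zero coordinate the derivative toward $P_\circ$ is $-\infty$.

Brouwer's theorem gives a fixed point of $T$. Its first-order optimality condition is (3).

### B. Proof of Theorem 5

Let $V\subset\mathbb R^N$ be the space of vectors with zero sum, and $\Pi_V$ the orthogonal projection onto it. For an algorithm in $\mathcal E$, put

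$$\pi=P_0,\qquad\mu_L=P_L-\pi,\qquad r_L=\Pi_V\big(\log(P_L/\pi)+\beta L\big).$$

By (7), $\|\mu+r\|=\|\mu-r\|$ on the span of these pairs. So $\mu+r\mapsto\mu-r$ is a well-defined linear isometry on a subspace of $V$. Extend it to $U\in O(V)$. Every pair $(\mu_L,r_L)$ then lies in

$$\Lambda_U=\{(\mu,r)\in V^2:\mu-r=U(\mu+r)\}.\tag{13}$$

*Every $(\pi,U)$ defines an algorithm.* The space $\Lambda_U$ has dimension $N-1$ and satisfies (7). Let $M$ be its projection onto the first factor. By (7) and a dimension count,

$$\{r:(0,r)\in\Lambda_U\}=M^\perp\cap V.\tag{14}$$

Choose a linear $\Omega$ with $(\mu,\Omega\mu)\in\Lambda_U$ for $\mu\in M$. By (14), the condition $(\mu_L,r_L)\in\Lambda_U$ is exactly (3) with $P_\circ=\pi$. So for each $\pi\in\Delta^\circ$ and each $L$ it has a unique solution $P_L\in\Delta^\circ$. The resulting algorithm is $\beta$-exact and has $P_0=\pi$.

*The algorithm depends continuously on $(\pi,U)$.* Differentiate the equation in (13) with respect to $P_L$. A vector $\nu\in V$ in the kernel of the derivative satisfies $(\nu,\Pi_V(\nu/P_L))\in\Lambda_U$. Hence $\sum_w\nu(w)^2/P_L(w)=0$, and $\nu=0$. The implicit function theorem and uniqueness give continuity.

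*The inverse exists and is continuous.* Every $(\mu,r)\in\Lambda_U$ with $\pi+\mu\in\Delta^\circ$ is attained, at the risk given by

$$\beta L=r-\log\frac{\pi+\mu}{\pi}.$$

So the attained pairs span $\Lambda_U$. Choose $N-1$ risks for which the vectors $\mu_L+r_L$ form a basis of $V$. They remain a basis for nearby algorithms. Equation (13) then expresses $U$ continuously in terms of the outputs at these risks and at $0$. This proves that $\mathcal E\cong\Delta^\circ\times O(N-1)$.

*The components.* The two path components are distinguished by $\det U$. By (13) and (14), $\ker(U+I)=M^\perp\cap V$. Since the attained pairs span $\Lambda_U$, the space $M$ is the span of the output differences, and this kernel has dimension $k$. Therefore $\det U=(-1)^k$.

For algorithm (2), condition (13) holds with $U$ equal to $I$ on vectors summing to zero on every fibre of $\phi$, and to $-I$ on their orthogonal complement in $V$. So $k=|\phi(\mathcal W)|-1$. The $\alpha$-weighted algorithm has $k=0$. The two lie in the same component exactly when $|\phi(\mathcal W)|$ is odd. ∎
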